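# REFLECT, RESTRICT, AND UNMIX: A SHORT PROOF OF THE COVERAGE GUARANTEE FOR STRATIFIED MOTIF SCAFFOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of protein designs is more useful when its successes are structurally distinct. The stratified sampler EMPS, introduced with S³-Scaffold, comes with a guarantee of this kind: it keeps the law of each trajectory and the expected number of successes, and it covers in expectation at least as many successful categories as single-axis or independent sampling. The difficulty is that EMPS edits Gaussian noise along directions that depend on the trajectory. The existing proof handles this through conditional characteristic functions, a covariance calculation, a filtration argument, and disintegration. We observe that every edit is one half of a coordinate swap. Once the discarded coordinates are kept, the sampler is a sequence of reflections of one standard Gaussian vector, and its exact law follows from the definition of conditional probability. The classical product inequality then gives the full coverage theorem. We also prove the extension to random subsets and concave utilities by a finite argument.

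## 1 INTRODUCTION

Motif scaffolding asks a generator for proteins that hold a prescribed functional site. Since only finitely many candidates can be screened, repeated structures waste part of the budget. Anonymous (2027), henceforth the source paper, addresses this with Exploration via Marginal-Preserving Stratification (EMPS). Its main guarantee is stated in two parts. Theorem 1 identifies the law of each EMPS trajectory, and Theorem 2 deduces the coverage ordering.

A proof has two tasks. **Exact sampling**: a trajectory built from edited noise must follow the reference law conditioned on its cell, although each edit changes the directions of later edits. **Coverage**: drawing once from each cell must not make any category easier to miss. The second task is the arithmetic–geometric mean (AM–GM) inequality. Most of the work lies in the first, and that is the part we simplify.

Our contributions are twofold:

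- **One invariant for exact sampling.** Both EMPS updates preserve a single standard Gaussian vector. This yields Theorems 1 and 2 under their original assumptions, with no separate analysis of the reference process and no conditioning on a value of the process coordinate.
- **A finite proof of the extensions.** One interpolation gives the subset and concave-utility orderings, without a limit of pair averagings or a truncation of the categories.

No result of the source paper is assumed. The only Gaussian facts needed are that a standard Gaussian vector has independent coordinates and that its law is invariant under orthogonal maps.

## 2 RELATED WORK

**The EMPS analysis.** The closest work, and the only earlier proof of the complete guarantee that we know, is Appendix E of the source paper. We keep its device of first letting the target $s$ be standard normal, its identity $S=s$, and its use of omission probabilities. The two-slot inequality in our Appendix B.1 is its equation 29, which we rederive.

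**Gaussian stratification and orthogonal maps.** Replacing one projection of a Gaussian vector is the standard way to stratify along a fixed direction (Glasserman et al., 1999). Householder reflections are used to reorient Gaussian inputs in quasi-Monte Carlo integration (Irrgeher & Leobacher, 2015). The invariance of Gaussian measure under adapted rotations is classical; see Üstünel & Zakai (1995) for a general theory. What we add is the observation that the EMPS updates, which discard information, become such maps when the discarded scalars are retained.

**Refinement and batch coverage.** Refining a proportionally allocated stratification makes the sample maximum stochastically larger. This is Theorem 3.1 of Goldstein et al. (2011), who trace it to Ermakov, Zhigljavsky, and Kondratovich. Applied to category indicators, it gives the coverage ordering once exact sampling is known. We prove that step directly, using Pólya's proof of AM–GM (see Steele, 2004, Chapter 2). Appendix B.2 compares sampling with and without replacement under a two-point condition, a principle due to Karlin (1974). Recent marginal-preserving samplers couple initial diffusion noise (Jia et al., 2026) or language-model rollouts (Li et al., 2026).

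## 3 METHOD

### 3.1 Reference sampler

Number the controlled denoising steps $t=1,\dots,n$ in execution order. Let $\epsilon_t\in\mathbb R^d$ be the standardized translational noise at step $t$. Collect all other randomness in $Z=(Y,R)$.

The augmented layout $Y$ is uniform on $\{0,\dots,10N_Q-1\}$ and selects layout number $\lfloor Y/10\rfloor$ among the $N_Q$ legal layouts. The independent random tape $R$ supplies initialization, rotations, fallback directions, uncontrolled steps, and evaluation. The dimension $d$ may depend on the layout.

Under the reference law $\mathbb P_{\rm ref}$, the vector $(\epsilon_1,\dots,\epsilon_n)$ is standard Gaussian given $Z$. All states and the evaluated output are measurable functions of
$$X=(Z,\epsilon_1,\dots,\epsilon_n),$$
so we call $X$ the path. Any fixed guidance policy is part of these functions. The process coordinate is
$$S(X)=\sum_{t=1}^n w_t\,v_t^\top\epsilon_t,\qquad v_t=v_t(Z,\epsilon_1,\dots,\epsilon_{t-1}),\tag{1}$$
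where $w\in\mathbb R^n$ is a fixed unit vector and each $v_t$ is a measurable unit-vector-valued function. The source paper takes $w_t=n^{-1/2}$ and computes $v_t$ from the current clean prediction.

As there, we assume exact arithmetic, independent random sources, and an almost surely defined generator, and we work before rollout reweighting. Where a direction is undefined, for instance after an early failure, set it to a fixed unit vector.

### 3.2 Cells and the EMPS updates

For $a,b\in\{0,\dots,9\}$, let $A_a=\{aN_Q,\dots,(a+1)N_Q-1\}$, and let $I_b$ be the decile intervals of $\mathcal N(0,1)$. The cells are
$$\mathcal C_{ab}=\{Y\in A_a,\ S\in I_b\}.$$

In cell $(a,b)$, EMPS draws $Y$ conditioned on $A_a$ and an independent $s\sim\mathcal N(0,1)$ conditioned on $I_b$. It leaves the law of $R$ unchanged. With fresh independent standard Gaussian vectors $g\in\mathbb R^n$ and $\xi_1,\dots,\xi_n\in\mathbb R^d$, it sets
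$$\eta=g+w(s-w^\top g),\qquad \epsilon_t=\xi_t+v_t(\eta_t-v_t^\top\xi_t),\quad t=1,\dots,n.\tag{2}$$

We compare four schemes, each with $M=100$ paths.

- **Joint** runs (2) independently in every cell, then applies an independent uniform permutation to the paths.
- **Layout-only** draws ten independent reference paths conditioned on each $\{Y\in A_a\}$.
- **Process-only** draws ten independent reference paths conditioned on each $\{S\in I_b\}$.
- **IID** draws $M$ independent reference paths.

A measurable map $\kappa$, fixed before sampling, labels each output by a category in $\{0,1,2,\dots\}$, where $0$ means failure. If $N_c$ outputs have label $c$, the success count and coverage are
$$S_+=\sum_{c>0}N_c,\qquad K=\sum_{c>0}\mathbf 1\{N_c>0\}.$$

### 3.3 Proof overview

**Reflect.** Each update in (2) overwrites one coordinate of a vector. We keep the overwritten coordinate. For a unit vector $v$, a vector $x$, and a scalar $y$, define
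$$\sigma_v(x,y)=\big(x+v(y-v^\top x),\ v^\top x\big).\tag{3}$$
In an orthonormal basis beginning with $v$, this swaps the first coordinate of $x$ with $y$. It is therefore a reflection, and it preserves the standard Gaussian law.

**Restrict.** The updates force $S=s$. Restricting the input $s$ is thus the same as conditioning the path on $S$.

**Unmix.** A finer scheme replaces $m$ draws from an average of $m$ laws by one draw from each law. This cannot increase an omission probability.

### 3.4 Exact paths and coverage

**Theorem 1 (Conditional paths and marginals).** *Every cell has reference probability $1/100$, and the path that EMPS draws in cell $(a,b)$ has law $\mathbb P_{\rm ref}(\cdot\mid\mathcal C_{ab})$. Each slot of the permuted batch has law $\mathbb P_{\rm ref}$.*

**Theorem 2 (Coverage).** *For $A\in\{\text{Layout-only},\text{Process-only}\}$,*
$$\mathbb EK_{\rm Joint}\ge\mathbb EK_A\ge\mathbb EK_{\rm IID},\qquad \mathbb ES_{+,\rm Joint}=\mathbb ES_{+,A}=\mathbb ES_{+,\rm IID}.$$

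Appendix A proves both theorems and determines the equality cases. The next statement is the extension in equation 28 of the source paper. It is proved in Appendix B and is not needed for Theorems 1 and 2.

**Theorem 3 (Subsets and concave utilities).** *Let $0\le k\le M$, and let $K_{\cdot,k}$ be the coverage of an independent uniform $k$-subset of the batch. For every nondecreasing, discretely concave $\phi:\{0,\dots,k\}\to\mathbb R$ and either single-axis scheme $A$,*
$$\mathbb E\phi(K_{{\rm Joint},k})\ge\mathbb E\phi(K_{A,k})\ge\mathbb E\phi(K_{{\rm IID},k}).$$

## 4 COMPARISON OF PROOFS

Table 1: Steps in the two proofs. Appendix numbers in the middle column refer to the source paper.

| Required fact | Source paper | This paper |
|---|---|---|
| Unrestricted EMPS has the reference law | Covariance of $\eta$, then the conditional law of each innovation in a filtration that hides the controller's variables (E.2) | The swap (3), repeated |
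| The reference $S$ is Gaussian and independent of the layout | Separate argument with conditional characteristic functions (E.2) | A special case of (4) |
| Each cell has the correct law | Disintegration on standard Borel spaces (E.2) | Division in (4) |
| Coverage is ordered | AM–GM (E.5) | The same inequality, proved in place |
| Subset and concave-utility orderings | Symmetric polynomials, a two-slot inequality, convergence of pair averaging, and truncation (E.8–E.9) | The two-slot inequality and a finite interpolation |

## 5 DISCUSSION

The one inequality left in the main proof is a special case of Theorem 2 itself, so every proof in this generality must establish it. Given $q_0,\dots,q_9\in[0,1]$ with mean $\bar q$, take a single successful category, and let an output fail with probability $q_a$ in layout stratum $a$. The comparison of Layout-only with IID then reads $\prod_a q_a^{10}\le\bar q^{100}$, which is AM–GM for ten numbers.

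We do not revisit the source paper's quantitative gain bounds, variance identities, or analyses of guidance and rollout reweighting. Like the original theorems, ours concern categories fixed in advance, rather than clusters computed from the batch.

## 6 CONCLUSION

EMPS swaps coordinates of a Gaussian vector, and each swap is chosen using only coordinates that it leaves alone. This accounts for its exact conditional laws and its marginals. The coverage guarantee then follows from one product inequality.

## REPRODUCIBILITY STATEMENT

Section 3 states all assumptions, and the appendices contain complete proofs. No claim relies on computation or experiment.

**Appendix guide.** Appendices A.1 and A.2 are the entire proof of the main guarantee. Appendix A.3 gives its equality cases. Appendix B proves the extension.

## A PROOF OF THE MAIN GUARANTEE

### A.1 Exact conditional path law

**Reflect.** Run (2) with $Y$ and $s\sim\mathcal N(0,1)$ unrestricted, and fix $Z$. The list $(s,g,\xi_1,\dots,\xi_n)$ is a standard Gaussian vector. Update it in place:

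1. Apply $\sigma_w$ to $(g,s)$. This turns $g$ into $\eta$.
2. For $t=1,\dots,n$, apply $\sigma_{v_t}$ to $(\xi_t,\eta_t)$. This turns $\xi_t$ into $\epsilon_t$.

Each direction depends only on entries that its swap leaves untouched, since $w$ is constant and $v_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Given the untouched entries, the swap is a fixed orthogonal map of the remaining standard Gaussian entries. The whole list therefore stays standard Gaussian after every swap. In particular, $(\epsilon_1,\dots,\epsilon_n)$ is standard Gaussian given $Z$, so $X\sim\mathbb P_{\rm ref}$.

**Restrict.** By (2), $v_t^\top\epsilon_t=\eta_t$ and $w^\top\eta=s$, so $S(X)=s$. Hence, for every measurable set $E$ of paths,
$$\Pr(X\in E,\ Y\in A_a,\ s\in I_b)=\mathbb P_{\rm ref}(E\cap\mathcal C_{ab}).\tag{4}$$
Since $Y$ and $s$ are independent, taking $E$ to be the whole space gives $\mathbb P_{\rm ref}(\mathcal C_{ab})=1/100$. Divide (4) by this number. The left side becomes the probability of $E$ under EMPS in cell $(a,b)$, by the definition of that sampler. The right side becomes $\mathbb P_{\rm ref}(E\mid\mathcal C_{ab})$.

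A permuted slot comes from a uniformly random cell, so its law is $\frac1{100}\sum_{a,b}\mathbb P_{\rm ref}(\cdot\mid\mathcal C_{ab})=\mathbb P_{\rm ref}$. This proves Theorem 1. ∎

### A.2 Coverage ordering and expected success

The counts ignore slot order, so we may regard each batch as independent draws. An *unmixing* replaces $m$ draws from $\bar\mu=\frac1m\sum_i\mu_i$ by one draw from each of $\mu_1,\dots,\mu_m$. By Theorem 1, one unmixing takes IID to either single-axis scheme: list each stratum's law ten times. Ten more, one within each stratum, take that scheme to Joint.

Consider one unmixing and a category $c>0$. Put $q_i=\mu_i(\kappa\ne c)$, with mean $\bar q$. The $m$ draws contribute $m(1-\bar q)$ to $\mathbb EN_c$ both before and after. Their factor in $\Pr(N_c=0)$ changes from $\bar q^m$ to
$$\prod_{i=1}^m q_i\ \le\ \prod_{i=1}^m \bar q\,e^{q_i/\bar q-1}\ =\ \bar q^m,\tag{5}$$
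where we used $x\le e^{x-1}$. If $\bar q=0$, both factors are zero. Thus $\mathbb EN_c$ is unchanged and $\Pr(N_c>0)$ does not decrease. Summing over $c>0$ proves Theorem 2. ∎

### A.3 Equality cases

Equality holds in (5) exactly when all $q_i$ agree. An inequality in Theorem 2 is therefore strict if and only if some successful category meets two conditions:

- The coarser scheme misses it with positive probability.
- Its probability differs between two strata of the finer scheme that lie in the same stratum of the coarser scheme.

Here IID has one stratum, and the strata of Joint are the cells.

Neither single-axis scheme always dominates the other. If $\kappa=a+1$ on $\mathcal C_{ab}$, Layout-only has coverage $10$, while Process-only has expected coverage $10(1-0.9^{100})$. Taking $\kappa=b+1$ reverses the comparison.

## B SUBSETS AND CONCAVE UTILITIES

For labels $x_1,\dots,x_M$, let $K_T$ count the distinct positive labels at positions in $T$, and set
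$$f(x_1,\dots,x_M)=\binom Mk^{-1}\sum_{|T|=k}\phi(K_T).$$
This function is bounded and symmetric. When an argument is a law on labels, we take the expectation over an independent draw from that law. By Appendix A.2, it suffices to show that an unmixing does not decrease $f$.

### B.1 Two slots

We claim that, for any laws $\mu,\nu$ and any fixed remaining arguments,
$$f(\mu,\mu,\dots)+f(\nu,\nu,\dots)\le 2f(\mu,\nu,\dots).\tag{6}$$

For bounded $h(x,y)$, write $\Delta h=h(\mu,\nu)+h(\nu,\mu)-h(\mu,\mu)-h(\nu,\nu)$. This linear functional vanishes on functions of one variable. It sends $-\mathbf 1_B(x)\mathbf 1_B(y)$ to $(\mu(B)-\nu(B))^2$.

Fix $T$ and all labels except $x=x_1$ and $y=x_2$, and take $h=\phi(K_T)$. Unless $T$ contains both positions, $\Delta h=0$. If it contains both, suppose its other positions cover $\ell$ successful categories, and let $U$ be the set of successful categories they miss. Put
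$$\delta_1=\phi(\ell+1)-\phi(\ell),\qquad \delta_2=\phi(\ell+2)-\phi(\ell+1),$$
so that $\delta_1\ge\delta_2\ge0$. Checking whether $x$ and $y$ lie in $U$, and whether they coincide, gives
$$h=\phi(\ell)+\delta_1\big(\mathbf 1_U(x)+\mathbf 1_U(y)\big)-(\delta_1-\delta_2)\mathbf 1_U(x)\mathbf 1_U(y)-\delta_2\sum_{c\in U}\mathbf 1_{\{c\}}(x)\mathbf 1_{\{c\}}(y).$$
Hence
$$\Delta h=(\delta_1-\delta_2)\big(\mu(U)-\nu(U)\big)^2+\delta_2\sum_{c\in U}\big(\mu(c)-\nu(c)\big)^2\ge0.$$
Averaging over $T$ and the other labels, and using the symmetry of $f$, proves (6).

### B.2 Finite interpolation

Consider an unmixing of $\mu_1,\dots,\mu_m$, and suppress the other $M-m$ arguments. Let $\nu_1,\dots,\nu_m$ list these laws in uniformly random order, and define
$$F_j=\mathbb E f(\nu_1,\dots,\nu_j,\bar\mu,\dots,\bar\mu).$$
Then $F_1=f(\bar\mu,\dots,\bar\mu)$ and $F_m=f(\mu_1,\dots,\mu_m)$.

For $1\le j<m$, expand the first $\bar\mu$ in $F_j$ as $\frac1m\sum_i\nu_i$. Each term with $i>j$ has expectation $F_{j+1}$. By symmetry, each term with $i\le j$ has expectation
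$$D_j=\mathbb Ef(\nu_1,\dots,\nu_{j-1},\nu_j,\nu_j,\bar\mu,\dots,\bar\mu).$$
By exchangeability, $D_j$ is unchanged if both copies of $\nu_j$ are replaced by $\nu_{j+1}$. So (6) gives $D_j\le F_{j+1}$, and
$$F_j=\frac{m-j}{m}F_{j+1}+\frac jm D_j\le F_{j+1}.$$
Thus $F_1\le F_m$, which proves Theorem 3. ∎
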